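\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\begin{document}
\title{Beyond the Bhattacharyya Distance:\\ The Chernoff Parameter Can Nearly Double the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expurgated bounds measure the separation between codewords by the Bhattacharyya distance. Passing to the Chernoff distance can improve an exponent by a factor of at most two, and it is known to bring no improvement at zero rate or in the Csisz\'ar--K\"orner--Marton bound. We show that at positive rates the factor of two is sharp. For every $\eta>0$, we construct a discrete memoryless channel with strictly positive transition probabilities, and an interval of positive rates, on which the reliability function is at least $2-\eta$ times the best normalized minimum Bhattacharyya distance of {\it any} sequence of codes. On this channel, every union--Bhattacharyya bound loses nearly half of the true exponent, whatever the code or the ensemble. We also obtain two channels with identical Bhattacharyya distances, and hence identical expurgated bounds of all orders, whose reliability functions differ by a factor of at least $2-\eta$ on this interval. The channels and the interval depend on $\eta$, and the alphabets are finite but very large.
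\end{abstract}

\section{Introduction}

At low coding rates, the probability of error is governed by the pairs of codewords that are hardest to tell apart. The expurgated bounds of Gallager \cite{Gallager} and of Csisz\'ar, K\"orner and Marton (CKM) \cite{CKM} assess such a pair by its Bhattacharyya distance. The exact exponent of the pairwise error probability is given instead by the Chernoff distance, which involves a maximization over a parameter $s\in[0,1]$. The Bhattacharyya distance corresponds to $s=1/2$.

Merhav \cite{Merhav} proposed to improve the expurgated bound by optimizing $s$. For fixed composition ensembles, this turned out not to help. Scarlett {\it et al.}\ \cite[Theorem 3]{Scarlett} gave a dual form of the CKM bound which dominates the expression in \cite{Merhav}, and in which $s=1/2$ is optimal under maximum likelihood (ML) decoding. This leaves a more basic question, which concerns optimal codes rather than a particular ensemble. Let $E(R)$ be the reliability function, and let $\delta_B(R)$ be the best asymptotic normalized minimum Bhattacharyya distance of codes of rate $R$. Is it always true that
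\begin{equation}
\label{question}
E(R)\le\delta_B(R)\,?
\end{equation}

Several known facts point in this direction. Inequality (\ref{question}) holds for pairwise reversible channels. By the zero--rate theorem of Shannon, Gallager and Berlekamp \cite{SGB}, it holds as $R\to0$ for every discrete memoryless channel (DMC) whose zero--error capacity vanishes. The codes of Katsman, Tsfasman and Vl\u{a}du\c{t} \cite{KTV} and of Dalai and Polyanskiy \cite{DP}, which beat Gallager's multi--letter expurgated bound, also respect it. The converse argument of Blahut \cite[Theorem 12]{Blahut} passes through (\ref{question}), and Dalai \cite{Dalai} pointed out that this argument is therefore justified only for pairwise reversible channels (see also \cite{SB}). For a general DMC, the available inequality is $E(R)\le2\delta_B(R)$; see \cite{Dalai}. To our knowledge, it was not known whether a constant larger than one is ever needed.

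In this paper, we show that (\ref{question}) is false, and that the constant $2$ cannot be replaced by any smaller one, even for channels whose transition probabilities are all positive. Thus, the Chernoff parameter can indeed be put to use, as was hoped in \cite{Merhav}, provided that it is tuned separately for each pair of codewords. Our channels are designed for this purpose and have very large alphabets. We make no claim about small alphabets, or about the non--negative definite channels for which the bound of \cite{Blahut} is stated.

The main difficulty is that we need an upper bound on the Bhattacharyya distance of {\it all} codes which is not also a bound on their Chernoff distance. We obtain one by building a family of consistency tests into the channel. Every large code either fails one of these tests or contains a pair of codewords whose joint type is strongly asymmetric. An algebraic--geometry code passes all the tests, and its asymmetric pairs are well separated when $s$ is near $0$ or $1$.

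The proof borrows several tools. The tests are kept apart by graphs of low rank over different prime fields, a device that goes back to Haemers \cite{Haemers}, Frankl and Wilson \cite{FW}, Alon \cite{Alon}, and Alon and Lubetzky \cite{AL}. We also use the distance amplification of Alon {\it et al.}\ \cite{ABNNR}, the curves with many points of \cite{Ihara}, \cite{TVZ}, and a density--restoring partition as in \cite{GPW}.

The paper is organized as follows. Section 2 contains the definitions. In Section 3, we state the main theorem and reduce it to a proposition about an asymmetric cost function. This function is constructed in Section 4, and the two parts of the proposition are proved in Sections 5 and 6. Section 7 relates the result to the statistical--mechanical picture of \cite{Merhav}.

\section{Background}

Let $\{p(y|x),~x\in\calX,~y\in\calY\}$ be a DMC. Logarithms are natural, and $[n]=\{1,\ldots,n\}$. A code of length $n$ and rate $R>0$ is a list of $M=\lceil e^{nR}\rceil$ words $\bx_1,\ldots,\bx_M\in\calX^n$. Let $P_e(n,R)$ be the least maximal error probability of such a code. The reliability function is
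\begin{equation}
E(R)=\limsup_{n\to\infty}\Big[-\frac1n\ln P_e(n,R)\Big].
\end{equation}
Our codes exist for all large $n$, so the results also hold if the limit superior is replaced by a limit inferior.

For $0<s<1$, let
\begin{equation}
d_s(x,x')=-\ln\sum_{y\in\calY}p(y|x)^{1-s}p(y|x')^s,\qquad d_B=d_{1/2}.
\end{equation}
Distances and costs are extended from letters to words by summing over the coordinates. We define
\begin{equation}
\delta_B(R)=\limsup_{n\to\infty}\frac1n\max\min_{j\ne j'}d_B(\bx_j,\bx_{j'}),
\end{equation}
where the maximum is over all codes of length $n$ and rate $R$. Both $E$ and $\delta_B$ are non--increasing.

Under ML decoding, the error probability of message $j$ satisfies
\begin{equation}
\label{union}
P_{e|j}\le\sum_{j'\ne j}\exp\{-d_{s(j,j')}(\bx_j,\bx_{j'})\}
\end{equation}
for every choice of the parameters $s(j,j')$. In the other direction, the Cauchy--Schwarz inequality gives
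\[
\sum_{\by}\min\{p(\by|\bx),p(\by|\bx')\}\ge\tfrac12e^{-2d_B(\bx,\bx')}.
\]
The left--hand side is at most the sum of the error probabilities of the two codewords $\bx$ and $\bx'$. Hence
\begin{equation}
\label{factor2}
E(R)\le2\delta_B(R).
\end{equation}

\section{Preliminary Observations and the Main Result}

Our first observation is that a common value of $s$ is useless. The function $s\mapsto d_s(\bx,\bx')$ is concave, and $d_s(\bx',\bx)=d_{1-s}(\bx,\bx')$. Therefore,
\[
\min\{d_s(\bx,\bx'),d_s(\bx',\bx)\}\le d_B(\bx,\bx').
\]
If the same $s$ is used for all pairs, the exponent that (\ref{union}) gives for the maximal error probability is thus at most $\delta_B(R)$, whatever the code. This applies to the expurgated bounds of \cite{Gallager}, \cite{CKM}, \cite{Merhav} and to their multi--letter versions.

The second observation is that $s=1/2$ is optimal for a pair whose joint type is symmetric, and that every large enough set of words contains a pair whose joint type is nearly symmetric \cite{SGB}, \cite{Komlos}. To violate (\ref{question}), the close pairs of a code must be asymmetric, so they cannot form large clusters. Nevertheless, they must be unavoidable, either by expurgation or by changing the code altogether. Our main result says that this can happen, to the largest extent that (\ref{factor2}) permits.

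\begin{theorem}
\label{main}
For every $\eta\in(0,1)$, there exist a DMC with $p(y|x)>0$ for all $x,y$, and rates $0<R_0<R_1$, such that
\begin{equation}
0<(2-\eta)\,\delta_B(R_0)\le E(R)\le2\,\delta_B(R)\le2\,\delta_B(R_0),\qquad R_0\le R\le R_1.
\end{equation}
Moreover, there is a second DMC, with the same alphabets and the same function $d_B$, whose reliability function $\tilde E$ satisfies $(2-\eta)\tilde E(R)\le E(R)$ on this interval.
\end{theorem}

The theorem follows from a statement about costs. For a function $c(x,x')$, not necessarily symmetric, we write $\bar c(x,x')=\frac12[c(x,x')+c(x',x)]$.

\begin{proposition}
\label{prop}
Let $J\ge30$ be an integer and $\epsilon=1/J$. There exist a finite set $\calX$, a number $\Lambda\ge1$, a function $c:\calX^2\to[0,\Lambda]$ with $c(x,x)=0$, and rates $0<R_0<R_1$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] There is a code of rate $R_1$ with $\max\{c(\bx_j,\bx_{j'}),c(\bx_{j'},\bx_j)\}\ge(1-2\epsilon)n$ for all $j\ne j'$.
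\item[(ii)] Every code of rate $R_0$ has $\bar c(\bx_j,\bx_{j'})\le(\frac12+4\epsilon)n$ for some $j\ne j'$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}, given Proposition \ref{prop}]
Let $\calY$ consist of the subsets of $\calX$ with one or two elements. For $\beta>0$, define
\begin{equation}
\label{channel}
p(y|x)=\frac{e^{-\beta U(x,y)}}{Z_x},\qquad
U(x,y)=\begin{cases}
0,&y=\{x\},\\
c(x,x')+\epsilon,&y=\{x,x'\},~x'\ne x,\\
(\Lambda+1)/\epsilon,&x\notin y,
\end{cases}
\end{equation}
where the normalizing constant $Z_x$ lies in $[1,|\calY|]$. Let $\epsilon\le s\le1-\epsilon$, and put $c_s(x,x')=(1-s)c(x,x')+sc(x',x)$. For $x\ne x'$, consider the sum
\[
\sum_y\exp\{-\beta[(1-s)U(x,y)+sU(x',y)]\}.
\]
The term $y=\{x,x'\}$ equals $e^{-\beta[c_s(x,x')+\epsilon]}$. Any other $y$ misses $x$ or $x'$, so its term is at most $e^{-\beta(\Lambda+1)}$, which is smaller. It follows that
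\begin{equation}
\label{sandwich}
\big|d_s(x,x')-\beta[c_s(x,x')+\epsilon]\big|\le\ln|\calY|,\qquad x\ne x'.
\end{equation}
For $x=x'$, both $d_s$ and $c_s$ vanish.

Apply (\ref{union}) to the code in part (i). Take $s(j,j')=\epsilon$ if $c(\bx_j,\bx_{j'})\ge(1-2\epsilon)n$, and $s(j,j')=1-\epsilon$ otherwise. In both cases $c_s(\bx_j,\bx_{j'})\ge(1-3\epsilon)n$, and so
\begin{equation}
\label{lower}
E(R_1)\ge\beta(1-3\epsilon)-\ln|\calY|-R_1.
\end{equation}
Part (ii), together with (\ref{sandwich}) at $s=1/2$, gives
\begin{equation}
\label{upper}
\delta_B(R_0)\le\beta\big(\tfrac12+5\epsilon\big)+\ln|\calY|.
\end{equation}
The alphabets and the rates do not depend on $\beta$. Choosing first $\epsilon$ small and then $\beta$ large, we get $E(R_1)>0$ and $E(R_1)\ge(2-\eta)\delta_B(R_0)$. The first assertion now follows from monotonicity and (\ref{factor2}).

For the second channel, let $\tilde p(\{x,x'\}|x)=e^{-d_B(x,x')}$ for $x'\ne x$, and give the remaining probability to the output $\{x\}$. By (\ref{sandwich}), this is a valid channel when $\beta$ is large. Two distinct inputs $x,x'$ share only the output $\{x,x'\}$, so their Bhattacharyya distance is again $d_B(x,x')$. For two codewords $\bx,\bx'$, consider the output words with $y_i=\{x_i,x_i'\}$ whenever $x_i\ne x_i'$. Each of them has the same likelihood under $\bx$ and $\bx'$, and their total probability is $e^{-d_B(\bx,\bx')}$. The maximal error probability is at least half of this, so $\tilde E(R)\le\delta_B(R)\le\delta_B(R_0)$ for $R\ge R_0$.
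\end{proof}

The bounds (\ref{lower}) and (\ref{upper}) involve only $d_\epsilon$, $d_{1/2}$ and $d_{1-\epsilon}$, which are continuous in $p$. The first assertion of Theorem \ref{main} therefore holds on an open set of channels.

\vspace{0.2cm}
\noindent{\it Example 1 -- unavoidable asymmetric pairs.}
A flag in a plane is a point together with a line through it. Start from a flag, rotate the line about the point, and then slide the point along the new line. The old point lies on the new line, but the new point does not lie on the old line. The relation between the first and the last flag is thus asymmetric. Now take any set of flags that is larger than the total number of points and lines that it uses. Some flag must share its point with another flag and its line with a third one, so the set contains such an asymmetric pair. The construction below forces a code to use few ``points'' and ``lines'' in this sense. It uses many kinds of motion rather than two, so that the asymmetry appears in nearly all coordinates.

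\section{Construction of the Cost Function}

\subsection{States and orientation}

Define the integers
\begin{equation}
N_1=J,\qquad N_{j+1}=N_j^7,\qquad N=N_J,\qquad k=N^2,\qquad K=4N^{11}+1.
\end{equation}
Let $\calR$ be a commutative ring. A {\it block} $\zeta$ over $\calR$ is a list of entries $u_\mu\in\calR$ ($\mu\in[k]$) and $v_{\lambda\mu}\in\calR$ ($1\le\lambda<\mu\le k$). Let $\psi_\mu(\zeta)$ be the list obtained from $\zeta$ by deleting $u_\mu$ and replacing $v_{\lambda\mu}$ by $v_{\lambda\mu}-u_\lambda u_\mu$ for every $\lambda<\mu$. For each $\mu$, the pair $(u_\mu,\psi_\mu(\zeta))$ determines $\zeta$. A {\it step of type $\mu$} is a change of the block that preserves $\psi_\mu$. It is {\it nontrivial} if it changes $u_\mu$. (If $k$ were $2$, then $\psi_1$ and $\psi_2$ would be the point and the line of Example 1.)

For two blocks $\zeta,\zeta'$ and $\lambda<\mu$, let
\[
F_{\lambda\mu}(\zeta,\zeta')=v'_{\lambda\mu}-v_{\lambda\mu}-u'_\lambda(u'_\mu-u_\mu).
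\]
Then
\begin{equation}
\label{Fsum}
F_{\lambda\mu}(\zeta,\zeta')+F_{\lambda\mu}(\zeta',\zeta)=-(u'_\lambda-u_\lambda)(u'_\mu-u_\mu).
\end{equation}

A {\it state} is a list of $K$ blocks, $\xi=(\xi^1,\ldots,\xi^K)$. A pair of states $(\xi,\xi')$ is {\it oriented} if, for some triple $(b,\lambda,\mu)$, exactly one of $F_{\lambda\mu}(\xi^b,\xi'^b)$ and $F_{\lambda\mu}(\xi'^b,\xi^b)$ is zero. In that case, take the lexicographically first such triple. The pair is {\it forward} if the first of the two quantities is zero, and {\it backward} if the second is. Exchanging $\xi$ and $\xi'$ exchanges forward and backward. Define
\begin{equation}
\omega(\xi,\xi')=\begin{cases}0,&\xi=\xi'\mbox{, or }(\xi,\xi')\mbox{ is backward},\\1,&\mbox{otherwise}.\end{cases}
\end{equation}
Thus $\omega(\xi,\xi')+\omega(\xi',\xi)$ equals $0$ for equal states, $1$ for an oriented pair, and $2$ in all other cases.

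\begin{lemma}
\label{steps}
Let $\calR$ be a field. Suppose that, for some $b$, the block $\xi'^b$ is obtained from $\xi^b$ by a sequence of steps of distinct types, at least two of which are nontrivial. Then $(\xi,\xi')$ is oriented.
\end{lemma}

\begin{proof}
Let $\lambda<\mu$ be the types of two nontrivial steps. The entry $u_\lambda$ changes only in the step of type $\lambda$. The entries $u_\mu$ and $v_{\lambda\mu}$ change only in the step of type $\mu$. The increment of $v_{\lambda\mu}$ is $u'_\mu-u_\mu$ times the current value of $u_\lambda$, which is either its initial or its final value. Hence one of the two terms on the left of (\ref{Fsum}) is zero. The right--hand side is nonzero, so the other term is nonzero.
\end{proof}

The {\it features} of a state are the functions $u^b_\mu(\xi)$, the entry $u_\mu$ of $\xi^b$, and $\psi^b_\mu(\xi)=\psi_\mu(\xi^b)$. They form a set $\calF$ of size $f=2kK$. We assign the weight $w_\phi=1$ to each feature $\phi=u^b_\mu$, and $w_\phi=k^2-1$ to each feature $\phi=\psi^b_\mu$, and we put $w=Kk^2$. These weights count each $u$--entry once and each $v$--entry twice.

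A {\it test} is a subset $T\subseteq\calF$. There are $L=2^f$ tests. A {\it move} is a pair $\alpha=(b,\bmu)$, where $b\in[K]$ and $\bmu=(\mu_1,\ldots,\mu_K)\in[k]^K$. The set of moves is denoted by $\calM$. With the move $\alpha$ we associate the set of features
\begin{equation}
\calF_\alpha=\{\psi^h_{\mu_h}:~h\in[K]\}\cup\{u^h_{\mu_h}:~h\in[K],~h\ne b\}.
\end{equation}
It has $2K-1$ elements, of total weight $w-1$. A change of state that preserves all of them is a step of type $\mu_b$ in block $b$, with the other blocks left unchanged.

\subsection{Parameters}

Let
\begin{equation}
\Lambda=32w,\qquad D=5L\Lambda,\qquad\theta=\frac{\epsilon}{2N^6}.
\end{equation}
Everything defined so far depends only on $\epsilon$. For an integer $A\ge5$, put
\begin{equation}
\rho=8K\ln A,\qquad m=\lceil4w\rho\rceil,\qquad r=(2m)^{D2^L\sqrt m},\qquad\kappa=e^{\rho/(8f)}.
\end{equation}
Since $\ln r=O(\sqrt\rho\,\ln\rho)$ as $A\to\infty$, we can fix $A$ so large that
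\begin{equation}
\label{Acond}
\kappa^\theta>r\,2^{f(|\calM|+1)}.
\end{equation}
Next, fix a prime $\pi$ so large that $q=\pi^2$ satisfies
\begin{equation}
\label{qcond}
\ln q\ge\frac{4w\rho}{\epsilon},\qquad\frac{3w\ln q}{\pi-1}\le\frac\rho8.
\end{equation}
The two rates are
\begin{equation}
R_0=\rho\big(w-\tfrac12\big),\qquad R_1=\rho\big(w-\tfrac14\big).
\end{equation}

\subsection{Selectors, letters and costs}

By Bertrand's postulate, we can assign distinct primes $\pi_T\in(\sqrt m,2^L\sqrt m\,]$ to the $L$ tests. A {\it selector} is a list $z=(z_1,\ldots,z_D)$ of vectors in $\{0,1\}^m$. We write $z\sim_Tz'$, and say that $T$ is {\it open}, if $\pi_T$ divides the Hamming distance $d_H(z_t,z'_t)$ for every $t\in[D]$. This relation is reflexive and symmetric.

\begin{lemma}
\label{rank}
The zero--one matrix of the relation $\sim_T$ has rank at most $r$ over $\FF_{\pi_T}$.
\end{lemma}

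\begin{proof}
The matrix $d_H$ on $\{0,1\}^m$ is a sum of $m$ matrices of rank at most two. By Fermat's little theorem, the indicator of $\pi_T\mid d_H$ equals $1-d_H^{\pi_T-1}$, where the power is taken entrywise. Rank is submultiplicative under entrywise products, so this indicator has rank at most $1+(2m)^{\pi_T-1}\le(2m)^{\pi_T}$. The matrix of $\sim_T$ is its $D$--fold Kronecker power.
\end{proof}

An input letter is a triple
\[
x=\big(\xi,~(a_\phi)_{\phi\in\calF},~z\big),
\]
where $\xi$ is a state over $\FF_q$, $z$ is a selector, and the {\it tag} $a_\phi$ belongs to a set of size
\begin{equation}
\label{tagsize}
Q_\phi=A^{8Kw_\phi+1}=\exp\Big\{\rho\Big(w_\phi+\frac1{8K}\Big)\Big\}.
\end{equation}
All such triples belong to $\calX$; no relation between the components is imposed. We write $\phi(x)$ for $\phi(\xi)$. For each test, let
\begin{equation}
\label{cT}
c_T(x,x')=\begin{cases}
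\Lambda,&\mbox{if }a_\phi\ne a'_\phi\mbox{ for some }\phi\in T,\\
0,&\mbox{else, if }\phi(\xi)\ne\phi(\xi')\mbox{ for some }\phi\in T,\\
\omega(\xi,\xi'),&\mbox{otherwise}.
\end{cases}
\end{equation}
The cost function is
\begin{equation}
\label{cost}
c(x,x')=\min\{c_T(x,x'):~z\sim_Tz'\},
\end{equation}
with $c(x,x')=\Lambda$ if no test is open. Clearly, $0\le c\le\Lambda$ and $c(x,x)=0$.

Informally, a test penalizes two codewords whose tags agree while the corresponding features do not. The tag alphabets are small, so this limits the number of values that a feature can take across a good code. The selectors let the code designer ensure that each pair of codewords faces essentially one test throughout the block length. On the other hand, their low rank prevents the designer from escaping any particular test.

\section{A Code with Large Chernoff Distance}

In this section, we prove part (i) of Proposition \ref{prop}. Throughout, $n$ is sufficiently large.

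\paragraph{Messages and states.}
We use the following fact \cite{Ihara}, \cite{TVZ}. For every prime $\pi'\ne\pi$, the modular curve $X_0(\pi')$ is a smooth, projective, geometrically irreducible curve over $\FF_{\pi^2}$, of genus at most $(\pi'+1)/12$, with at least $(\pi-1)(\pi'+1)/12$ rational points. Take $\pi'$ between $12(n+1)/(\pi-1)$ and twice this number. We obtain a curve over $\FF_q$ of genus $g\le3n/(\pi-1)$, with distinct rational points $O,P_1,\ldots,P_n$.

Let $\calR$ be the ring of rational functions on the curve that have no pole outside $O$. Put $\nu=\lfloor\rho n/\ln q\rfloor$. For $t=1,2$, let $\calL_t\subset\calR$ be the space of functions whose pole at $O$ has order at most $t\nu$. By the Riemann--Roch theorem,
\[
t\nu+1-g\le\dim\calL_t\le t\nu+1.
\]
The space $\calL_2$ contains $\calL_1$ and all products of two elements of $\calL_1$. A nonzero element of $\calL_2$ vanishes at no more than $2\nu$ of the points $P_i$.

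Consider the states $\Xi$ over $\calR$ whose $u$--entries lie in $\calL_1$ and whose $v$--entries lie in $\calL_2$. By (\ref{qcond}), the logarithm of their number is at least
\[
w(\nu-g)\ln q\ge n\rho w-w\ln q-n\rho/8\ge nR_1.
\]
We take $\lceil e^{nR_1}\rceil$ of them as messages. The state in the $i$--th letter of the codeword of $\Xi$ is $\xi_i=\Xi(P_i)$. Evaluation at $P_i$ is a ring homomorphism, so it commutes with the features and with the functions $F_{\lambda\mu}$.

For two messages $\Xi,\Xi'$, consider the differences of corresponding entries, and the quantities $F_{\lambda\mu}(\Xi^b,\Xi'^b)$ and $F_{\lambda\mu}(\Xi'^b,\Xi^b)$. These are at most $2w$ elements of $\calL_2$, and the value of $\omega$ depends only on which of them vanish. Since $2w\cdot2\nu\le\epsilon n$ by (\ref{qcond}), we have
\begin{equation}
\label{rigid}
\omega(\xi_i,\xi'_i)=\omega(\Xi,\Xi')\quad\mbox{for all but at most $\epsilon n$ coordinates $i$}.
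\end{equation}

\paragraph{Tags.}
Over an alphabet of size $Q$, a Hamming ball of radius $\delta n$ has at most $2^nQ^{\delta n}$ elements. The greedy construction therefore gives at least
\begin{equation}
\label{GV}
2^{-n}Q^{(1-\delta)n}
\end{equation}
words at mutual Hamming distances exceeding $\delta n$. Take $Q=Q_\phi$ and $\delta=2/\Lambda=1/(16Kk^2)$. Since $\ln Q_\phi\le\rho k^2$, the number (\ref{GV}) is at least $e^{n\rho w_\phi}(\sqrt A/2)^n$. The feature $\phi(\Xi)$ takes at most $q^{\nu w_\phi+k^2}\le q^{k^2}e^{n\rho w_\phi}$ values, which is fewer. We encode these values injectively, and use the encoding of $\phi(\Xi)$ as the sequence of tags $a_\phi$ in the codeword of $\Xi$. Thus two codewords have the same tags $a_\phi$ everywhere if $\phi(\Xi)=\phi(\Xi')$. Otherwise, these tags differ in at least $2n/\Lambda$ coordinates.

\paragraph{Selectors.}
Apply (\ref{GV}) with $Q=2^m$ and $\delta=1/2$. As $2^{n(m/2-1)}\ge e^{n\rho w}$, we can encode the messages by words $\sigma(\Xi)\in(\{0,1\}^m)^n$, any two of which differ in at least $n/2$ of the $n$ positions.

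There exist $n$ tuples in $[n]^D$ such that every set $S\subseteq[n]$ with $|S|\ge n/4$ is missed by fewer than $n/(L\Lambda)$ of them. Indeed, for independent uniform tuples, the probability that this fails is at most
\[
2^n\cdot2^n\cdot(3/4)^{Dn/(L\Lambda)}=\big[4(3/4)^5\big]^n<1.
\]
Fix such tuples. The selector in the $i$--th letter of the codeword of $\Xi$ lists the symbols of $\sigma(\Xi)$ at the positions of the $i$--th tuple.

Let $\Xi\ne\Xi'$. For a test $T$, let $S_T\subseteq[n]$ be the set of positions where the Hamming distance between the symbols of $\sigma(\Xi)$ and $\sigma(\Xi')$ is not divisible by $\pi_T$. An integer between $1$ and $m$ is divisible by at most one of our primes, so $|S_T|+|S_{T'}|\ge n/2$ whenever $T\ne T'$. Hence there is a test $T^*$ such that $|S_T|\ge n/4$ for all $T\ne T^*$. A test $T$ is open in coordinate $i$ only if the $i$--th tuple misses $S_T$. Consequently, outside a set of at most $n/\Lambda$ coordinates, no test other than $T^*$ is open, and there $c\ge c_{T^*}$ in both directions.

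\paragraph{The cost of a pair.}
Let $\bx,\bx'$ be the codewords of $\Xi\ne\Xi'$. There are two cases.

If $\phi(\Xi)\ne\phi(\Xi')$ for some $\phi\in T^*$, then $c_{T^*}=\Lambda$ in at least $2n/\Lambda$ coordinates. Therefore $c(\bx,\bx')\ge\Lambda(2n/\Lambda-n/\Lambda)=n$.

Otherwise, the tags and the features in $T^*$ agree in every coordinate, so $c_{T^*}(x_i,x_i')=\omega(\xi_i,\xi_i')$ for all $i$. After exchanging the two messages if necessary, we have $\omega(\Xi,\Xi')=1$. By (\ref{rigid}),
\[
c(\bx,\bx')\ge n-\epsilon n-n/\Lambda\ge(1-2\epsilon)n.
\]
This proves part (i).

\section{The Bhattacharyya Distance of an Arbitrary Code}

We now prove part (ii) of Proposition \ref{prop}. The code is arbitrary, so its states, tags and selectors need not be related as in Section 5. We first find a subcode within which moves can be carried out repeatedly, keeping a prescribed test open. We then choose a random sequence of moves, and show that its two endpoints are close in nearly every coordinate.

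\subsection{A subcode in which moves can be iterated}

For words, $\bx\sim_T\bx'$ means that $T$ is open in every coordinate. By Lemma \ref{rank}, the matrix of this relation has rank at most $r^n$ over $\FF_{\pi_T}$. A {\it site} is a pair $(i,\phi)\in[n]\times\calF$, and the value of $\bx$ at this site is $\phi(x_i)$.

\begin{lemma}
\label{subcode}
Let $n$ be large, and let $\calC\subseteq\calX^n$ consist of $M=\lceil e^{nR_0}\rceil$ distinct words. There are a nonempty subset $\calC'\subseteq\calC$ and sets of sites $\Phi_\alpha$, $\alpha\in\calM$, with the following property. For every move $\alpha$, every test $T$, and all $\bx,\bx'\in\calC'$ with $\bx\sim_T\bx'$, there is $\bx''\in\calC'$ such that:
\begin{enumerate}
\item[(a)] $\bx''\ne\bx$ and $\bx\sim_T\bx''$;
\item[(b)] $\bx''$ and $\bx'$ have the same tags $a_\phi$, $\phi\in\calF_\alpha$, in every coordinate;
\item[(c)] $\bx''$ and $\bx'$ agree at every site of $\Phi_\alpha$;
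\item[(d)] $\bx''$ differs from both $\bx$ and $\bx'$ at all but at most $2\theta n$ of the sites outside $\Phi_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Partition.} Fix a move $\alpha$, and divide $\calC$ into classes according to the tags $a_\phi$, $\phi\in\calF_\alpha$, in all coordinates. By (\ref{tagsize}), there are at most $e^{n\rho(w-3/4)}\le Me^{-n\rho/4}$ classes.

We divide each class further into {\it cells}. Let $\Gamma_0$ be the part of the class that has not been used yet. Choose a set of sites $\Phi$ and values at these sites so as to maximize $|\Gamma|\kappa^{|\Phi|}$, where $\Gamma$ is the set of words of $\Gamma_0$ with these values. Declare $\Gamma$ a cell, with {\it frozen set} $\Phi$, remove it, and repeat. By maximality, if $\Psi$ is a set of sites disjoint from $\Phi$, then at most $\kappa^{-|\Psi|}|\Gamma|$ words of $\Gamma$ have any prescribed values on $\Psi$. A union bound over $\Psi$ shows that, for any given word, at most
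\begin{equation}
\label{spread}
2^{nf}\kappa^{-\theta n}|\Gamma|
\end{equation}
words of $\Gamma$ agree with it at $\theta n$ or more sites outside $\Phi$.

Comparison with the empty set of sites gives $|\Gamma|\ge\kappa^{-nf}|\Gamma_0|$. Hence a class is exhausted after at most $\kappa^{nf}(1+\ln M)$ cells have been removed. Since $\kappa^f=e^{\rho/8}$, the number of cells of the move $\alpha$ is at most
\begin{equation}
\label{cells}
Me^{-n\rho/8}(1+\ln M)\le M\kappa^{-\theta n}(1+\ln M).
\end{equation}

{\it Common frozen sets.} Carry out this partition for every move. Each word then lies in one cell for each move. By the pigeonhole principle, there are sets $\Phi_\alpha$ and a subset $\calC_1\subseteq\calC$ with
\[
|\calC_1|\ge2^{-nf|\calM|}M
\]
such that, for every $\alpha$, the $\alpha$--cell of every word of $\calC_1$ has frozen set $\Phi_\alpha$.

{\it Expurgation.} For a cell $\Gamma$, let $\tau(\Gamma)=1+2^{nf+1}\kappa^{-\theta n}|\Gamma|$. Start with $\calC'=\calC_1$. As long as there are a cell $\Gamma$, a test $T$ and a word $\bx\in\calC$ for which the set
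\begin{equation}
\label{nbrs}
\{\bx''\in\Gamma\cap\calC':~\bx\sim_T\bx''\}
\end{equation}
is nonempty and has at most $\tau(\Gamma)$ elements, delete this set from $\calC'$.

A given pair $(\Gamma,T)$ is used at most $r^n$ times. To see this, record at each use the word $\bx$ and one of the deleted words. The recorded $\bx$ is related by $\sim_T$ to its own deleted word, but to none of those recorded later. This yields a triangular submatrix of the matrix of $\sim_T$ with ones on the diagonal, whose order cannot exceed the rank. By (\ref{cells}), the total number of deleted words is therefore at most
\[
Lr^n\sum_\Gamma\tau(\Gamma)\le L\,|\calM|\,r^n\kappa^{-\theta n}\big(1+\ln M+2^{nf+1}\big)M.
\]
By (\ref{Acond}), this is less than $|\calC_1|$ for large $n$. So the final set $\calC'$ is nonempty.

Now let $\alpha,T,\bx,\bx'$ be as in the statement, and let $\Gamma$ be the $\alpha$--cell of $\bx'$. The set (\ref{nbrs}) contains $\bx'$, so it has more than $\tau(\Gamma)$ elements. All of them satisfy (b) and (c). Discard $\bx$, and the words that agree with $\bx$, or with $\bx'$, at $\theta n$ or more sites outside $\Phi_\alpha$. By (\ref{spread}), at most $\tau(\Gamma)$ words are discarded. Any remaining word satisfies (a) and (d) as well.
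\end{proof}

\subsection{A random schedule of moves}

A {\it schedule} consists of a test $T$ and moves $\alpha_1,\ldots,\alpha_\ell$, with $1\le\ell\le2N^6$ and $T\subseteq\calF_{\alpha_t}$ for all $t$. A {\it profile} assigns to each move $\alpha$ a set $\calV_\alpha\subseteq\calF$. It will describe the features that are not frozen in a given coordinate. A sequence of states $\xi_0,\ldots,\xi_\ell$ over $\FF_q$ {\it obeys} the schedule and the profile if, for all $t\in[\ell]$ and $\phi\in\calF$,
\begin{equation}
\label{obey}
\begin{array}{ll}
\phi(\xi_t)=\phi(\xi_{t-1})&\mbox{if }\phi\notin\calV_{\alpha_t},\\[2pt]
\phi(\xi_t)\notin\{\phi(\xi_0),\phi(\xi_{t-1})\}&\mbox{if }\phi\in\calV_{\alpha_t}.
\end{array}
\end{equation}
The schedule is {\it conclusive} for the profile if every such sequence satisfies at least one of the following:
\begin{equation}
\label{three}
\phi(\xi_\ell)\ne\phi(\xi_0)\mbox{ for some }\phi\in T;\qquad\xi_\ell=\xi_0;\qquad(\xi_0,\xi_\ell)\mbox{ is oriented}.
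\end{equation}

\begin{lemma}
\label{schedule}
There is a random schedule which, for every fixed profile, is conclusive with probability at least $1-5\epsilon$.
\end{lemma}

\begin{proof}
{\it The schedule.} Order the $K$ block indices uniformly at random. The first $N$ of them, $b_1,\ldots,b_N$, are called {\it walkers}. The next $N^4$, denoted $h_1,\ldots,h_{N^4}$, are {\it sentinels}. The rest are {\it idle}.

Choose vectors $\bmu^1,\ldots,\bmu^k\in[k]^K$ as follows, independently for different block indices. For a walker $b$, the sequence $\mu^1_b,\ldots,\mu^k_b$ is a uniformly random permutation of $[k]$. For any other index $h$, we take $\mu^1_h=\cdots=\mu^k_h$, uniform on $[k]$. We will use two symmetries:
\begin{enumerate}
\item[(S1)] Each single vector $\bmu^t$ is independent of the ordering, since it is uniform on $[k]^K$ given the ordering.
\item[(S2)] Given the ordering, the vectors $\bmu^1,\ldots,\bmu^k$ are exchangeable.
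\end{enumerate}
The test is
\[
T=\{\psi^h_{\mu^1_h}:~h\mbox{ is not a walker}\}\cup\{u^h_{\mu^1_h}:~h\mbox{ is idle}\}.
\]
For $j\in[J]$, the schedule of {\it level} $j$ has $N_j^2$ rounds. Round $t$ consists of the moves $(b,\bmu^t)$, as $b$ runs over the {\it active} indices $b_1,\ldots,b_{N_j},h_1,\ldots,h_{N_j^4}$. There are at most $2N_j^6$ moves, and $T\subseteq\calF_\alpha$ for each of them. Every move of level $j-1$ also occurs at level $j$. We choose the level uniformly from $[J]$, independently of everything else.

Fix a profile. We say that a move $\alpha=(b,\bmu)$
\begin{itemize}
\item {\it leaks} if $\calV_\alpha$ contains $u^h_{\mu_h}$ or $\psi^h_{\mu_h}$ for some $h\ne b$;
\item is {\it faulty} if $\psi^b_{\mu_b}\in\calV_\alpha$;
\item is {\it live} if $u^b_{\mu_b}\in\calV_\alpha$.
\end{itemize}
We say that the test is {\it triggered} if some $\phi\in T$ belongs to $\calV_\alpha$ for some move $\alpha$ of the schedule. In that case, consider the last move for which $\phi\in\calV_\alpha$. By (\ref{obey}), the value of $\phi$ after this move differs from $\phi(\xi_0)$, and it does not change afterwards. So a schedule whose test is triggered is conclusive.

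{\it Leaks.} Fix a level and a place in its schedule, and condition on the move $(b,\bmu^t)$ at that place. Suppose that it leaks, and let $h$ be the least index that witnesses this. By (S1), the position of $h$ in the ordering is uniform among the $K-1$ positions not occupied by $b$. If $h$ is idle, the test is triggered. Hence the probability that some move leaks and the test is not triggered is at most
\[
2N^6\cdot\frac{N+N^4}{K-1}\le\frac1N\le\epsilon.
\]

{\it Faults.} A faulty move of a sentinel triggers the test. Fix a level $j$, a round $t$ and an active walker. Given $\bmu^t$, the set of indices $b$ for which $(b,\bmu^t)$ is faulty is fixed. By (S1), the walker and the $N_j^4$ active sentinels are exchangeable, so the walker is the only one of them in this set with probability at most $N_j^{-4}$. There are $N_j^3$ moves of walkers. Hence the probability that some move is faulty and the test is not triggered is at most $1/N_j\le\epsilon$.

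{\it The remaining case.} Suppose that no move of the schedule leaks or is faulty. By (\ref{obey}), a move $(b,\bmu)$ then makes a step of type $\mu_b$ in block $b$ and leaves the other blocks unchanged. The step is nontrivial exactly when the move is live. If no move is live, then $\xi_\ell=\xi_0$. If some walker has two live moves, then $(\xi_0,\xi_\ell)$ is oriented by Lemma \ref{steps}, because the steps of a walker have distinct types.

Let $G_j$ be the event that the schedule of level $j$ has a live move, with $G_0=\emptyset$. Let $B_j$ be the event that no walker has two live moves at level $j$. It remains to bound $\frac1J\sum_j\Pr(G_j\cap B_j)$. The events $G_j$ increase with $j$, so
\begin{equation}
\label{telescope}
\frac1J\sum_{j=1}^J\Pr(G_j\setminus G_{j-1})\le\epsilon.
\end{equation}
Let $j\ge2$, and suppose that $G_{j-1}\cap B_j$ occurs. Some move of level $j-1$ is live, say in round $t\le N_{j-1}^2$. There are two possibilities.

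In the first, none of $b_1,\ldots,b_{N_j}$ has a live move in round $t$. Then, for some $a\le N_{j-1}^4$, the sentinel $h_a$ is the only one among $h_a,b_1,\ldots,b_{N_j}$ with a live move in that round. By (S1) and a union bound over $t$ and $a$, this has probability at most $N_{j-1}^6/N_j\le\epsilon$.

In the second, some walker $b_a$, $a\le N_j$, has a live move in round $t$. Because of $B_j$, this is its only live move in the $N_j^2$ rounds. By (S2) and a union bound over $t$ and $a$, this has probability at most $N_{j-1}^2N_j/N_j^2\le\epsilon$.

Thus $\Pr(G_{j-1}\cap B_j)\le2\epsilon$. With (\ref{telescope}), we get $\frac1J\sum_j\Pr(G_j\cap B_j)\le3\epsilon$. Adding the bounds for leaks and faults gives $5\epsilon$.
\end{proof}

\subsection{Completion of the proof}

Consider any code of rate $R_0$. If two codewords coincide, their cost is zero and there is nothing to prove. Otherwise, apply Lemma \ref{subcode}. Each coordinate $i$ has a profile,
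\[
\calV_\alpha^{(i)}=\{\phi\in\calF:~(i,\phi)\notin\Phi_\alpha\},\qquad\alpha\in\calM.
\]
These profiles are fixed before any schedule is chosen. By Lemma \ref{schedule} and averaging, some schedule $(T;\alpha_1,\ldots,\alpha_\ell)$ is conclusive for the profiles of all but at most $5\epsilon n$ coordinates.

Pick any $\bx\in\calC'$ and put $\bx^0=\bx$, so that $\bx\sim_T\bx^0$. For $t=1,\ldots,\ell$, let $\bx^t$ be the word supplied by Lemma \ref{subcode} for the move $\alpha_t$, the test $T$ and the pair $\bx,\bx^{t-1}$. Property (a) allows the procedure to continue, and it gives $\bx^\ell\ne\bx$ and $\bx\sim_T\bx^\ell$. By (\ref{cost}), we therefore have $c\le c_T$ in every coordinate of the pair $\bx,\bx^\ell$, in both directions.

Since $T\subseteq\calF_{\alpha_t}$ for all $t$, property (b) shows that $\bx$ and $\bx^\ell$ have the same tags $a_\phi$, $\phi\in T$, in every coordinate. The first case of (\ref{cT}) thus never occurs, and
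\[
\bar c(x_i,x_i^\ell)\le1\qquad\mbox{for every }i.
\]
By (c) and (d), the states of $x_i^0,\ldots,x_i^\ell$ obey the schedule and the profile of $i$, except in at most $2\theta n\ell\le2\epsilon n$ coordinates. So (\ref{three}) holds in all but at most $7\epsilon n$ coordinates. Under either of its first two alternatives, $c_T$ is zero in both directions. Under the third, it is zero in one direction and at most one in the other. In all three cases $\bar c(x_i,x_i^\ell)\le\frac12$. Consequently,
\[
\bar c(\bx,\bx^\ell)\le\frac n2+\frac{7\epsilon n}{2}\le\Big(\frac12+4\epsilon\Big)n.
\]
This proves part (ii), and completes the proofs of Proposition \ref{prop} and Theorem \ref{main}.

\section{The Statistical--Mechanical Picture}

In \cite{Merhav}, the sum (\ref{union}) with a fixed $s$ is viewed as the partition function of a random energy model \cite{Derrida}, and the curved part of the expurgated bound as its glassy phase. The channels (\ref{channel}) form a family of the kind considered there, with $\beta$ as the inverse temperature. Theorem \ref{main} is a statement about low temperatures. For large $\beta$, the bound (\ref{lower}) exceeds $\ln|\calX|$, and hence the random coding exponent, so the interval $[R_0,R_1]$ lies below the critical rate.

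For independent random codewords, the dominant joint type solves a convex problem that is invariant under exchange of the two codewords. It can therefore be taken to be symmetric, and $s=1/2$ suffices. For our channels, optimal codes break this symmetry. A suitable order parameter is
\[
\chi(\bx,\bx')=\frac1n\big[c(\bx,\bx')-c(\bx',\bx)\big].
\]
Take $\beta$ so large that $\ln|\calY|+R_1\le\beta\epsilon/2$, and consider a code of rate $R\in[R_0,R_1]$ that attains $P_e(n,R)$. For any two of its codewords, the output word with $y_i=\{x_i,x_i'\}$ for all $i$ shows that
\[
P_e(n,R)\ge\tfrac12|\calY|^{-n}\exp\big\{-\beta\big[\max\{c(\bx,\bx'),c(\bx',\bx)\}+\epsilon n\big]\big\}.
\]
Comparing this with the code behind (\ref{lower}), we find that for large $n$ the maximum is at least $(1-6\epsilon)n$ for every pair. By Proposition \ref{prop}(ii), the code has a pair with $\bar c\le(\frac12+4\epsilon)n$. Every such pair must then satisfy
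\[
|\chi(\bx,\bx')|\ge1-20\epsilon.
\]
In every long optimal code, the pairs of lowest Bhattacharyya energy thus fall into two nearly fully polarized groups, $\chi\approx1$ and $\chi\approx-1$, with nothing in between. The Chernoff parameter acts as a field conjugate to $\chi$, since $c_s=\bar c+(\frac12-s)n\chi$. Aligning this field with each pair separately is what recovers the factor of two.

\end{document}
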